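# On variance estimation with data-driven difference schemes: the rate as a function of the number of candidate schemes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the noise variance when the regression function on $[0,1]^d$ is an unknown $\alpha$-Hölder function of $k<d$ unknown $\beta$-Hölder features. We assume sub-Gaussian errors and $\beta\ge(2d-k)/(d-k)$, and put $d_1=k+(2d-k)/\beta$. If $\alpha>d_1/4$ and $\beta>d/4$, an estimator that selects its local residuals from the data is efficient on every design and computable in polynomial time.

For $\alpha\le1$ and uniform random design we also determine what a longer search gains. Consider data-driven combinations of $\exp(N^{\rho+o(1)})$ quadratic forms, with a risk that includes a noise bound for the combination. For $\rho$ in an explicit interval $[0,\rho^*]$, the optimal rate exponent is $\min\{1/2,\,(4+2\rho)\alpha/(4\alpha+d_1)\}$. Hence, if also $\alpha<d_1/4$, a subexponential family of schemes beats every polynomial family by a power of $N$, although $d$ is fixed. The lower bound is derived from a bound for all statistics of low degree. For arbitrary polynomial-time algorithms it is evidence of hardness, not a proof.

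## 1. Introduction

In the regression model
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in[0,1]^d,\quad i=1,\dots,N, \tag{1}$$
the variance $\sigma^2=E[\varepsilon_i^2]$ is often estimated by averaging squared differences of observations (von Neumann (1941); Hall et al. (1990)). This is cheap, because $g$ need not be fitted. Munk et al. (2005) showed that the bias of the classical schemes ceases to be negligible when $d\ge4$, and they removed it for sufficiently smooth $g$ by polynomial weights.

The required smoothness grows with the dimension. For $\alpha$-Hölder signals on a grid the minimax rate is $N^{-1/2}+N^{-2\alpha/d}$ (Wang et al. (2008); Cai et al. (2009); see also Spokoiny (2002)). Under random design the second term improves to $N^{-4\alpha/(4\alpha+d)}$ for $\alpha\le1$ (Robins et al. (2008); Shen et al. (2020)). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat $\alpha>1$. In all these results the $\sqrt N$-rate requires $\alpha\ge d/4$.

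Remark 3 of Munk et al. (2005) points to another remedy. Their estimator is a weighted sum of $L$ directional schemes, and its bias is small if the directions are ones in which $g$ varies little. These directions are unknown, and the role of $L$ is left open. We ask how much can be gained by choosing the weights from the data, and how many candidate schemes this takes.

We answer these questions for composite signals $g=f\circ\varphi$, where $\varphi$ is a smooth map into $\mathbb R^k$ and $f$ may be rough. Such a signal fluctuates across the level sets of $\varphi$ and is constant along them. Estimation of $g$ itself in this model was studied by Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). The last two papers obtain their rates by a global search and do not bound its cost.

Under the assumptions in the Summary, with $\alpha\le1$ and uniform random design, three dimensions appear in the exponent $4\alpha/(4\alpha+\cdot)$, which is always capped at $1/2$.

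* A fixed quadratic form cannot improve on the full dimension $d$, however smooth $\varphi$ is.
* Polynomially many candidate schemes replace $d$ by $d_1=k+(2d-k)/\beta$. For the risk of Definition 1 below, they can do no better.
* Subexponentially many candidates improve the exponent continuously, until $d$ is replaced by $d_0=d/\beta+\max(k,d/\beta)<d_1$.

Trade-offs between computation and accuracy are known in problems whose dimension grows with the sample size, such as sparse principal components (Berthet and Rigollet (2013); Ding et al. (2024)). We are not aware of an earlier one for variance estimation in fixed dimension.

Our lower bound uses the low-degree method (Hopkins (2018); Kunisky et al. (2019)) in the coordinate-degree form studied by Kunisky (2024). It exchanges signal for noise, as in Wang et al. (2008). The main new ingredient is a rapidly oscillating random signal whose level sets are randomized at many scales, together with a moment bound for it (Lemma 3).

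Section 2 introduces the model. The estimators are given in Section 3 and the lower bounds in Section 4. All proofs are in the Appendix.

## 2. Composite signals and data-driven schemes

The errors are i.i.d. and independent of the design. They have mean zero and satisfy $E\exp(\varepsilon_i^2/B^2)\le2$ for a fixed $B\ge3$. Their law is otherwise unknown. The signal belongs to
$$\mathcal G=\big\{f\circ\varphi:\ \|f\|_{C^\alpha(\mathbb R^k)}\le R,\ \ \|\varphi\|_{C^\beta([0,1]^d;\mathbb R^k)}\le R\big\}.$$
For integer $s$, the space $C^s$ consists of functions with Lipschitz derivatives of order $s-1$. Throughout,
$$1\le k<d,\qquad \alpha>0,\qquad \beta\ge\frac{2d-k}{d-k}. \tag{2}$$
The last condition says that $d_1\le d$. With $d_0$ and $d_1$ as above, put
$$\kappa(\rho)=\frac{(4+2\rho)\alpha}{4\alpha+d_1},\qquad \rho^*=\frac{2(d_1-d_0)}{4\alpha+d_0}>0 .$$
Then $\kappa(\rho^*)=4\alpha/(4\alpha+d_0)$.

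The parameters of the model are known. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on fixed parameters, but not on $N$, the signal or the design. Suprema of risks are over $\mathcal G$ and the admissible error laws.

Let $s^2=N^{-1}\sum\varepsilon_i^2$ be the oracle estimator. We call $\hat\sigma^2$ *efficient* if $N\sup E(\hat\sigma^2-s^2)^2\to0$. Its MSE is then $N^{-1}\mathrm{Var}(\varepsilon_1^2)+o(N^{-1})$.

**Definition 1.** *An $L$-scheme estimator has the form*
$$\hat\sigma^2=\sum_{l=1}^L\mu_l\,Y'A_lY,\qquad \sum_{l=1}^L\mu_l=1 .$$
*The $A_l$ are symmetric matrices of trace one that depend only on the design. The real weights $\mu_l$ may depend on the data in any way. With $\Lambda_l=1+\log l$, the noise bound is*
$$\Delta=\sum_{l=1}^L|\mu_l|\,\Delta_l,\qquad \Delta_l=\Lambda_l^{1/2}\|A_l\|_F+\Lambda_l\|A_l\|_{\rm op},$$
*and the risk is $\mathcal R(\hat\sigma^2)=\sup E[(\hat\sigma^2-\sigma^2)^2+\Delta^2]$.*

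The quantity $\Delta_l$ is the usual bound, valid simultaneously in $l$, for the fluctuation of the $l$th candidate under pure noise. For $L=1$, $g=0$ and standard normal errors, $\Delta^2$ has the order of the variance. Some such term is indispensable, since two forms with unrestricted weights could reproduce any estimator. Note that $\Delta\ge N^{-1/2}$ always.

## 3. Choosing the directions from the data

On a cube of side $h$, the map $\varphi$ agrees with a polynomial up to an error of order $\lambda=h^\beta$. Local approximations of this kind were used by Juditsky et al. (2009). We search through the possible polynomials and take differences along their level sets.

Let $\alpha\le1$ and $0\le\rho\le\rho^*$. Set
$$r=\lceil N^\rho\rceil,\qquad h^{-1}=\big\lceil (N^2r)^{1/\{\beta(4\alpha+d_1)\}}\big\rceil,\qquad\lambda=h^\beta,$$
so that $\lambda^{2\alpha}\asymp N^{-\kappa(\rho)}$. Divide $[0,1]^d$ into *cells* of side $h$. Let $C_0$ be a sufficiently large constant. Let $\mathcal Q_\lambda$ be the set of polynomial maps into $\mathbb R^k$ of degree less than $\beta$ with coefficients in $\lambda\mathbb Z\cap[-C_0,C_0]$.

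A *pattern* $\tau$ consists of at most $r$ cells and a map $q_c\in\mathcal Q_\lambda$ for each of these cells $c$. It sorts the observations in its cells into groups $G$, according to the cube of the lattice $\lambda\mathbb Z^k$ that contains $q_c(t_i)$. Summing over the non-empty groups, put
$$S_\tau=\sum_G\frac1{|G|}\sum_{i<j\in G}(Y_i-Y_j)^2,\qquad n_\tau=\sum_G(|G|-1).$$

**Definition 2.** *Let $W=C_0h^{-d}/r$ and $D=\lceil C_0W(h/\lambda)^k\rceil$. Let $n_0=N-D$ if $D\le N/2$, and $n_0=N^2/(10D)$ otherwise. Define*
$$\hat\sigma^2_\rho=\min_w\frac{\sum_\tau w_\tau S_\tau}{\sum_\tau w_\tau n_\tau},$$
*where the minimum is over all $w\ge0$ with*
$$\sum_{\tau\ni c}w_\tau=1\ \text{ for each cell }c,\qquad\sum_\tau w_\tau\le W,\qquad\sum_\tau w_\tau n_\tau\ge n_0. \tag{3}$$
*If there is no such $w$, put $\hat\sigma_\rho^2=Y'Y/N$.*

This is a linear fractional program, and hence equivalent to a linear program (Charnes and Cooper (1962)). Running times below refer to data recorded with $O(\log N)$ digits.

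**THEOREM 1.** *Assume (2), $\alpha\le1$ and $0\le\rho\le\rho^*$. Then $\hat\sigma^2_\rho$ is computable in time $N^{O(r)}$. It can be written as an $L$-scheme estimator with $L=N^{O(r)}$ such that the following hold.*

*(a) If the design points are i.i.d. with any law on $[0,1]^d$, then*
$$\mathcal R(\hat\sigma_\rho^2)\lesssim N^{-1}+N^{-2\kappa(\rho)}\log^2N .$$

*(b) If $\kappa(\rho)>1/2$, then on every design $\hat\sigma^2_\rho$ is efficient and $\mathcal R(\hat\sigma^2_\rho)\lesssim N^{-1}$.*

The dimension $d_1$ has a simple explanation. A cell contains about $(h/\lambda)^k$ groups. Selecting its polynomial lowers the sum of squares by up to $(h/\lambda)^{k/2}$, apart from logarithms. These selection errors have the same sign in all cells, so they add up to
$$h^{-d}(h/\lambda)^{k/2}=\lambda^{-d_1/2}.$$
Pooling $r$ cells that see the same part of $f$ divides the total by $\sqrt r$. The price is a joint search over $r$ polynomials.

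For smoother links, local polynomial residuals replace the simple differences.

**THEOREM 2.** *Assume (2), $\alpha>\max(1,d_1/4)$ and $\beta>d/4$. There is an $L$-scheme estimator with $L=N^{O(1)}$, computable in polynomial time, which on every design is efficient and has $\mathcal R\lesssim N^{-1}$.*

Theorems 1(b) and 2 apply in particular to grids. As $\beta$ grows, the required smoothness $d_1/4$ of the link tends to $k/4$, whatever the dimension of the covariate.

## 4. How many schemes are needed

In this section the design points are independent and uniform on $[0,1]^d$.

We say that a statistic has *degree at most $m$* if it is a sum of terms that each involve at most $m$ responses. The terms may be nonlinear and may depend on the whole design. We require only that they are square integrable given the design. Every polynomial of degree $m$ in $Y$ qualifies.

**THEOREM 3.** *Assume (2) and uniform random design. Let $\rho\ge0$ and $\kappa>\kappa(\rho)$. There is an $\eta>0$ such that, for all large $N$, there are two laws of the data with the following properties.*

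* *Under $P_0$, $g=0$ and the errors have an admissible law with variance $1+N^{-\kappa}$.*
* *Under $P_1$, $g$ is drawn from a prior on $\mathcal G$ and the errors are standard normal.*
* *Every $T\in L^2(P_0)$ of degree at most $N^{\rho+\eta}$ satisfies*
$$|E_1T-E_0T|\le N^{-\eta}\,(\mathrm{Var}_0\,T)^{1/2}. \tag{4}$$

*For statistics of degree at most two, the same holds whenever $\kappa>4\alpha/(4\alpha+d)$.*

Thus no statistic of this degree separates the two variances. The next theorem turns this into a risk bound. Its proof takes high powers of each candidate, a device related to the comparison of low-degree and statistical query methods by Brennan et al. (2021).

**THEOREM 4.** *Assume (2) and uniform random design.*

*(a) Let $\rho\ge0$, $\kappa>\kappa(\rho)$ and $\log L\le N^{\rho+o(1)}$. Every $L$-scheme estimator has $\mathcal R\gtrsim N^{-1}+N^{-2\kappa}$. This remains true if the errors are standard normal.*

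*(b) Let $\kappa>4\alpha/(4\alpha+d)$. Every quadratic form $T$ in $Y$ whose matrix depends only on the design has $\sup E(T-\sigma^2)^2\gtrsim N^{-2\kappa}$.*

Combining Theorems 1, 2 and 4(a) gives the main result.

**THEOREM 5.** *Assume (2) and uniform random design.*

*(a) Let $\alpha\le1$, $0\le\rho\le\rho^*$ and $L=\lceil\exp(CN^\rho\log N)\rceil$, with $C$ sufficiently large. The infimum over $L$-scheme estimators satisfies*
$$\inf\mathcal R^{1/2}=N^{-\min\{1/2,\ \kappa(\rho)\}+o(1)} .$$
*This rate is attained in time $L^{O(1)}$.*

*(b) Let $\beta>d/4$. An $L$-scheme estimator with $L=N^{O(1)}$ and $\mathcal R\lesssim N^{-1}$ exists if $\alpha>d_1/4$. None exists if $\alpha<d_1/4$.*

In particular, let $\alpha\le1$ and $d_0/4<\alpha<d_1/4$. Efficient estimation is then possible. The critical number of schemes for $\mathcal R\lesssim N^{-1}$ is
$$\exp\big(N^{d_1/(4\alpha)-1+o(1)}\big).$$

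**EXAMPLE 1.** *Take a Lipschitz link of one feature, so that $\alpha=k=1$, and let $d\ge5$. No fixed quadratic form attains the $\sqrt N$-rate over $\mathcal G$. Efficient estimation is possible for $\beta>d/2$, and in polynomial time for $\beta>(2d-1)/3$. For $d=10$ and $\beta=6$, the exponent is at most $2/7$ for a fixed form and equals $24/49$ for polynomial families. It reaches $1/2$ at $\rho=1/24$.*

**EXAMPLE 2.** *The gap occurs already in the plane. For $d=2$, $k=1$, $\beta=4$ and $\alpha=1/4$, the exponents belonging to $d$, $d_1$ and $d_0$ are $1/3$, $4/11$ and $2/5$. The last is reached at $\rho^*=1/5$.*

**REMARK 1.** If $\beta$ is smaller than (2) allows, then $\mathcal G$ contains a class for which $d_1=d$. By Theorem 4(a), polynomial families then cannot improve on the exponent $4\alpha/(4\alpha+d)$. So (2) excludes no case in which they could.

## 5. Conclusions

For composite signals with $\beta>d/4$ satisfying (2), choosing residuals from the data lowers the smoothness needed for efficient estimation from $d/4$ to $d_1/4$, at polynomial cost and on every design. Under uniform random design this threshold is sharp for polynomial families in the sense of Definition 1. For $\alpha\le1$, a longer search goes below it, at the cost given in Theorem 5.

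We have not proved the lower bounds for the regular grid. Nor do they cover all polynomial-time algorithms: that extension rests on the low-degree heuristic. Finally, the polynomial running times have large exponents, and we make no claim about performance in small samples.

## 6. Appendix: Proofs

We write $g$ also for the vector $(g(t_i))$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Distances in $\mathbb R^d$ are in the maximum norm. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives, for non-random $A$ and $p\ge1$,
$$\|\varepsilon'A\varepsilon-\sigma^2\operatorname{tr}A\|_p\lesssim\sqrt p\,\|A\|_F+p\,\|A\|_{\rm op}. \tag{5}$$

**LEMMA 1.** *Fix the design, $g$ and a family of at most $L$ orthogonal projections. Let $\Lambda=1+\log L$. There is a random variable $\xi$ with $E\xi^2\lesssim1$ such that every $P$ in the family satisfies*
$$|\varepsilon'P\varepsilon-\sigma^2\operatorname{tr}P|\le\xi\big(\sqrt{\Lambda\operatorname{tr}P}+\Lambda\big),\qquad-\xi\Lambda\le Y'PY-\varepsilon'P\varepsilon\le2g'Pg+\xi\Lambda .$$

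*Proof.* The first bound follows from (5) with $p=2\Lambda$, by bounding a maximum of $p$th powers by their sum.

For the second, let $x=Pg$, which we may assume to be non-zero. Then $Y'PY-\varepsilon'P\varepsilon=x'x+2x'\varepsilon$. This lies between $-a$ and $2x'x+a$, where $a=(x'\varepsilon)^2/x'x$. Now apply the first bound to the projections of rank one onto these vectors $x$, and enlarge $\xi$. □

**Proof of Theorem 1.** There are $N^{O(r)}$ patterns, which gives the running time and $\Lambda\lesssim r\log N$. The condition $\rho\le\rho^*$ implies
$$r\lesssim\lambda^{-(d_1-d_0)}=\min\{(h/\lambda)^k,\ h^{k-d}\}. \tag{6}$$
Hence $h^{-d}\lesssim D$. Also $Dh^{-d}\asymp\lambda^{-d_1}/r\asymp N^2\lambda^{4\alpha}$. Since $\Lambda W\lesssim h^{-d}\log N$, we obtain
$$\Lambda WD\lesssim N^2\lambda^{4\alpha}\log N,\qquad\Lambda W\lesssim N\lambda^{2\alpha}\log N. \tag{7}$$

*Weights with small bias.* For each cell $c$, round the coefficients of a Taylor polynomial of $\varphi$. This gives $q_c\in\mathcal Q_\lambda$ with $|q_c-\varphi|\lesssim\lambda$ on $c$.

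Classify the cells by the cube of $h\mathbb Z^k$ that contains the value of $\varphi$ at their centre. Split each of the $O(h^{-k})$ classes into as few batches of at most $r$ cells as possible. By (6) there are at most $W$ batches. Let $w^*$ give weight one to the resulting patterns and zero to all others.

Within a batch, the values $q_c(t)$ lie in a cube of side $O(h)$. The groups of $w^*$ are therefore induced by a partition of $[0,1]^d$ into at most $D$ sets, which does not depend on the design. On each set $g$ varies by $O(\lambda^\alpha)$.

Write $n(w)=\sum w_\tau n_\tau$ and $S(w)=\sum w_\tau S_\tau$. Let $S^g(w)$ and $S^\varepsilon(w)$ denote $S(w)$ with $Y$ replaced by $g$ and by $\varepsilon$. A group $G$ of $w^*$ contributes $O(\lambda^{2\alpha}(|G|-1))$ to $S^g$, so
$$S^g(w^*)\lesssim\lambda^{2\alpha}n(w^*). \tag{8}$$
Since $g$ is bounded, the same argument gives $S^g(w)\lesssim n(w)$ for every $w$.

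We have $S_\tau=Y'(I_\tau-P_\tau)Y$, where $I_\tau$ selects the observations in the cells of $\tau$ and $P_\tau$ replaces them by their group means. Apply Lemma 1 to all $P_\tau$ and $I_\tau-P_\tau$. For every feasible $w$,
$$-\xi\Lambda W\le S(w)-S^\varepsilon(w)\le2S^g(w)+\xi\Lambda W. \tag{9}$$

*The case $D\le N/2$.* Here $w^*$ is feasible for every design. For feasible $w$, (3) gives $\sum w_\tau I_\tau=I$ and $\sum w_\tau\operatorname{tr}P_\tau=N-n(w)\le D$. Therefore
$$S^\varepsilon(w)-n(w)s^2=\{N-n(w)\}(s^2-\sigma^2)-\sum_\tau w_\tau(\varepsilon'P_\tau\varepsilon-\sigma^2\operatorname{tr}P_\tau). \tag{10}$$
By Lemma 1 and the Cauchy–Schwarz inequality, the last sum is at most $\xi(\sqrt{\Lambda WD}+\Lambda W)$ in modulus. Use the lower bound in (9) at the minimizer and the upper bound at $w^*$. With (7) and (8), this yields
$$|\hat\sigma_\rho^2-s^2|\lesssim(D/N)\,|s^2-\sigma^2|+(1+\xi)\lambda^{2\alpha}\log N. \tag{11}$$

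At the minimizer, $\hat\sigma^2_\rho=(Y'Y-\sum w_\tau Y'P_\tau Y)/n(w)$. Take $A_1=I/N$, and let the other candidates be the non-zero $P_\tau$ divided by their traces. The same Cauchy–Schwarz bound gives $\Delta\lesssim N^{-1/2}+\lambda^{2\alpha}\log N$.

If $\kappa(\rho)>1/2$, then $D/N\lesssim N\lambda^{4\alpha}\to0$. So the present case applies for large $N$, and (11) proves (b).

*The case $D>N/2$, with i.i.d. design.* For feasible $w$, Lemma 1 gives
$$\left|\frac{S^\varepsilon(w)}{n(w)}-\sigma^2\right|\le\xi\left(\sqrt{\frac{\Lambda W}{n_0}}+\frac{\Lambda W}{n_0}\right).$$
By (7), $\Lambda W/n_0\lesssim\lambda^{4\alpha}\log N$. Take as candidates $A_1=I/N$ and the normalized matrices $I_\tau-P_\tau$. Again $\Delta\lesssim N^{-1/2}+\lambda^{2\alpha}\log N$.

By (8) and (9), the conditional MSE given the design is $O(\lambda^{4\alpha}\log N)$ if $w^*$ is feasible, and $O(1)$ otherwise. It remains to bound the probability of the second event.

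Now $n(w^*)$ is $N$ minus the number of occupied sets of the partition. By convexity, its mean is smallest for $D$ equally likely sets. Hence, for large $N$,
$$E\,n(w^*)\ge\sum_{i=0}^{N-1}\{1-(1-1/D)^i\}\ge\frac{N^2}{5D}=2n_0 .$$
Deleting one observation changes $n(w^*)$ by at most one. A change occurs for at most $2n(w^*)$ observations. The Efron–Stein inequality thus gives $\mathrm{Var}\,n(w^*)\le2E\,n(w^*)$. By Chebyshev's inequality,
$$P\{n(w^*)<n_0\}\le40D/N^2\lesssim\lambda^{4\alpha}.$$
This proves (a). □

**Proof of Theorem 2.** Let $\eta>0$ be small and let $J$ be a large fixed integer. Put
$$\delta=N^{-1/4-\eta},\qquad\lambda=\delta^{1/\alpha},\qquad\vartheta=\lambda^{1/J},\qquad\lambda_j=\vartheta^j .$$

*Construction.* For $1\le j\le J$, divide $[0,1]^d$ into *blocks of level $j$* with side $\lambda_{j+1}^{1/\beta}$. Divide it also into *small cubes* of side $b_j=(\delta\lambda_j\lambda_{j-1}^{-\alpha})^{1/\beta}$. All sides are rounded down to powers of two. Since $\alpha>1$, we have $b_j^\beta\le\lambda_{J+1}$, so each small cube lies in a block of level $J$.

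Choose a map $q\in\mathcal Q_{\lambda_{J+1}}$ for every block of every level. Subdivide each small cube of level $j$ according to the cube of $\lambda_{j+1}\mathbb Z^k$ containing $q(t)$, where $q$ belongs to its block of level $j$. Let $V_j\subset\mathbb R^N$ consist of the values at the design of functions that are polynomial on each piece, with degree at most a large constant.

The maps $q$ are uniformly Lipschitz. The number $H_j$ of blocks and the dimension of $V_j$ therefore satisfy
$$H_j\asymp\lambda_{j+1}^{-d/\beta},\qquad\dim V_j\le D_j:=Cb_j^{-d}\max(1,b_j/\lambda_{j+1})^k,\qquad H_j\le D_j .$$
Let $P$ be the projection onto $V_1+\dots+V_J$. The estimator is the minimum of $Y'(I-P)Y/(N-\operatorname{tr}P)$ over all choices of the maps $q$.

*Dimensions.* We have $D_jH_j\lesssim\vartheta^{-C'}\Psi(\lambda_j)$, where $C'$ does not depend on $J$ and
$$\Psi(x)=x^{-d/\beta}\,b(x)^{-d}\max\{1,b(x)/x\}^k,\qquad b(x)=(\delta x^{1-\alpha})^{1/\beta}.$$
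Since $\log\Psi$ is convex in $\log x$, the maximum of $\Psi$ on $[\lambda,1]$ is $\Psi(1)=\delta^{-d/\beta}$ or $\Psi(\lambda)=\delta^{-d_1/\alpha}$. Both $d/\beta$ and $d_1/\alpha$ are less than four. For small $\eta$ and large $J$ it follows that
$$D_jH_j\lesssim N^{1-\eta}. \tag{12}$$

*Bias.* Convolve $f$ at the scales $\lambda_1,\dots,\lambda_J$ with a smooth, compactly supported kernel that reproduces polynomials of degree less than $\alpha$. Let $f_1$ be the first convolution and $f_2,\dots,f_J$ the successive differences. Then, for every multi-index $a$,
$$\Big\|f-\sum_jf_j\Big\|_\infty\lesssim\delta,\qquad\|\partial^af_j\|_\infty\lesssim\lambda_{j-1}^\alpha\lambda_j^{-|a|}.$$

Choose each $q$ of level $j$ within $O(\lambda_{j+1})$ of $\varphi$ on its block. On a piece of level $j$, the map $\varphi$ then stays within $O(\lambda_{j+1})$ of a single point. Replace $f_j$ by its Taylor polynomial of degree $\lceil\alpha J\rceil$ at that point. The error is $O(\vartheta^{\alpha J})=O(\delta)$.

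Within distance $O(\lambda_j)$ of the point, this polynomial has Lipschitz constant $O(\lambda_{j-1}^\alpha/\lambda_j)$. Replacing $\varphi$ by its Taylor polynomial on the small cube therefore costs $O(b_j^\beta\lambda_{j-1}^\alpha/\lambda_j)=O(\delta)$. The result is a polynomial in $t$ of bounded degree. Hence $g'(I-P)g\lesssim N\delta^2$ for this choice.

*Fluctuations.* Write $P=\sum_j\Pi_j$, where $\Pi_j$ projects onto the orthogonal complement of $V_1+\dots+V_{j-1}$ in $V_1+\dots+V_j$. Then $\operatorname{tr}\Pi_j\le D_j$, and all these projections are block diagonal with respect to the blocks of level $J$.

The restriction of $\Pi_j$ to a block of level $j$ depends only on the maps chosen for that block and its ancestors. The same holds for the restriction of $I-P$ to a block of level $J$. So there are $N^{O(1)}$ such restrictions in total.

Apply Lemma 1 to them and argue as in (9)–(11). This gives
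$$|\hat\sigma^2-s^2|\lesssim\delta^2+\frac{\sum_jD_j}N|s^2-\sigma^2|+\xi\,\frac{\log N}N\sum_j\sqrt{D_jH_j}.$$
By (12), the right side is $o(N^{-1/2})$ in $L^2$. Taking as candidates $A_1=I/N$ and the normalized restrictions of the $\Pi_j$ gives $\Delta\lesssim N^{-1/2}$.

*Computation.* For fixed $x$, the quantity $Y'(I-P)Y-x(N-\operatorname{tr}P)$ is a sum over the blocks of level $J$. Each term depends only on the $J$ maps along one branch of the tree of blocks. Dynamic programming minimizes it in polynomial time. Bisection in $x$ then finds a choice whose ratio is within $N^{-1}$ of the minimum, which suffices. □

**Proof of Theorem 3.** We construct the prior, prove two lemmas about it, and then bound the likelihood ratio.

*The prior.* Let $b$ be slightly smaller than $\kappa/(2\alpha)$ and let $J$ be a large integer. Both are fixed at the end of the proof. Put
$$\vartheta^{-1}=\lceil N^{b/(J\beta)}\rceil,\qquad u_j=\vartheta^j,\qquad h=u_J,\qquad\lambda=h^\beta\asymp N^{-b},\qquad\delta^2=2N^{-\kappa}.$$
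Let $\chi$ be a smooth function that equals one on $[0,1]^d$ and is supported in $[-1,2]^d$. We use the same letter for such a function on $\mathbb R^k$.

For $1\le j\le J$ and $\nu\in\mathbb Z^d$, let $\Gamma_{j\nu}$ be a random affine function on $\mathbb R^d$. All coefficients of these functions are i.i.d. with a smooth, compactly supported density. Those with index $j$ form *level $j$*. Let $U_\nu$, $\nu\in\mathbb Z^k$, be uniform on $[0,2\pi]$, independent of each other and of the coefficients.

Let $\bar t$ denote the first $k$ coordinates of $t$, and $e_1$ the first unit vector of $\mathbb R^k$. Define
$$\Phi(t)=\frac1\lambda\Big\{\bar t+e_1\sum_{j=1}^Ju_j^\beta\sum_\nu(\chi\Gamma_{j\nu})(t/u_j-\nu)\Big\},$$
$$\zeta(x)=\sum_\nu U_\nu\chi(x-\nu),\qquad\Theta(x)=x_1/\vartheta+\zeta(x),$$
and put $\theta=\Theta\circ\Phi$ and $g=\delta\cos\theta$.

For a small constant $c>0$, the map $\varphi=c\lambda\Phi$ has $C^\beta$ norm at most $R$. The link $f(y)=\delta\cos\Theta(y/(c\lambda))$ has $C^\alpha$ norm $O(\delta(\lambda\vartheta)^{-\alpha})$. Since $b<\kappa/(2\alpha)$, this tends to zero if $J$ is large. Hence $g\in\mathcal G$.

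Under $P_0$ the errors are distributed as $Z+\delta\cos U$, with $Z$ standard normal and $U$ independent and uniform on $[0,2\pi]$. This law is admissible for large $N$ and has variance $1+N^{-\kappa}$.

**LEMMA 2.** *Let $a\ne0$ be an integer and $1\le j\le J$. Put $r_j=\lambda u_j^{1-\beta}$. Let $E^{(j)}$ denote expectation over level $j$, with all other variables fixed. Uniformly in $a$ and in these variables,*
$$|E^{(j)}e^{ia\theta(t)}|\lesssim\lambda^d,\qquad|E^{(j)}e^{ia\{\theta(t)-\theta(t')\}}|\lesssim\lambda^d\quad\text{if }|t-t'|\ge r_j .$$

*Proof.* Let $x=t/u_j$ and $x'=t'/u_j$. Choose $\nu$ with $x\in\nu+[0,1]^d$, and $l$ with $|x_l-x'_l|=|x-x'|$. Consider the direction in the coefficient space of $\Gamma_{j\nu}$ that adds to $\Gamma_{j\nu}(y-\nu)$ the affine function
$$y\mapsto\operatorname{sign}(x_l-x_l')\,\frac{y_l-x'_l}{\max(1,|x-x'|)} .$$
This direction has bounded length. Along it $\Phi(t')$ is constant, while $\Phi(t)$ moves with velocity $Ae_1$, where
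$$A=\lambda^{-1}u_j^\beta\min(1,|x-x'|)\ge1 .$$
Let $\partial$ be $A^{-1}$ times the derivative in this direction. Then
$$e^{ia\theta(t)}=\frac{\vartheta}{ia\{1+\vartheta\,(\partial\zeta/\partial x_1)(\Phi(t))\}}\ \partial e^{ia\theta(t)} .$$
For small $\vartheta$, the reciprocal of the expression in braces has bounded $\partial$-derivatives of every order. The $\partial$-derivatives of the joint density of the coefficients of $\Gamma_{j\nu}$ are bounded in $L^1$. Each integration by parts therefore gains a factor $\vartheta$. After $\lceil J\beta d\rceil$ of them we obtain the second bound.

For the first bound, vary only the constant coefficient of $\Gamma_{j\nu}$. Then $A=u_j^\beta/\lambda\ge1$, and the same argument applies. □

The next lemma uses three standard inequalities for independent variables $Z_i$ (see Boucheron et al. (2013), Chapters 6 and 15). They hold with absolute constants for integers $p\ge2$ and $s\ge1$.

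(i) If changing $Z_i$ changes $F(Z_1,Z_2,\dots)$ by at most $\gamma_i$, then $\|F-EF\|_p^2\lesssim p\sum\gamma_i^2$.

(ii) If the $Z_i$ are centred, then $\|\sum Z_i\|_p^2\lesssim p\,\|\sum|Z_i|^2\|_{p/2}$.

(iii) If the $Z_i$ are non-negative, then $\|\sum Z_i\|_s\lesssim\sum EZ_i+s\,\|\max Z_i\|_s$.

**LEMMA 3.** *Let $a\neq0$ be an integer, and let $\psi$ be a non-random measurable function with $|\psi|\le1$. Put $I=\int_{[0,1]^d}\psi(t)e^{ia\theta(t)}dt$. Uniformly in $a$, $\psi$ and $p\ge1$,*
$$\|I\|_p^2\lesssim p^3\,\vartheta^{-d-1}\lambda^{d_1}.$$
*Moreover, $\|I\|_2^2\lesssim\vartheta^{-d(\beta-1)}\lambda^d$.*

*Proof.* The last assertion follows from Lemma 2 with $j=1$, because the pairs with $|t-t'|<r_1$ have measure $O(r_1^d)$.

For the first we may take $p=2s$ with $s$ an integer. Write $I_Q$ for the integral over a cube $Q$. Let $E_j$ denote conditional expectation given $\zeta$ and the levels $1,\dots,j$. This notation is used only in the present proof.

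*Step 1: a single cube.* Let $Q$ have side $v$, and fix $\Phi$. At each point, one $U_\nu$ enters $\zeta$ with coefficient one. Thus $\theta(t)$ is uniform modulo $2\pi$, and $I_Q$ has mean zero.

Changing $U_\nu$ changes $I_Q$ by at most
$$\gamma_\nu=2\operatorname{vol}\{t\in Q:\Phi(t)\in\nu+[-1,2]^k\}.$$
In this set, coordinates $2,\dots,k$ are confined to intervals of length $3\lambda$. For large $N$, the derivative of $\lambda\Phi_1$ in the first coordinate is at least $1/2$. Given the other coordinates, the first is therefore confined to an interval of length $6\lambda$.

Hence $\gamma_\nu\lesssim v^{d-k}\lambda^k$, while $\sum\gamma_\nu\lesssim v^d$. By (i), for every integer $q\ge1$,
$$\|I_Q\|_{2q}^2\lesssim q\,v^{2d-k}\lambda^k. \tag{13}$$

*Step 2: reduction to a sum of squares.* The partitions of $[0,1]^d$ into cubes of side $u_j$ are nested. Colour the cubes of each partition by their index modulo five. Cubes of side $u_j$ with the same colour depend on disjoint sets of coefficients of level $j$.

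Let $X=\sum_Q|I_Q|^2$, where $Q$ runs over the cubes of side $h$. Given $\zeta$ and the levels below $J$, the $I_Q$ of one colour are independent. By Lemma 2 their conditional means are $O(\lambda^dh^d)$. Applying (ii) conditionally to each colour gives
$$\|I\|_p^2\lesssim p\,(\|X\|_s+\lambda^{2d}). \tag{14}$$

*Step 3: conditional means on blocks.* Let $0\le j\le J$, let $K$ be a cube of the partition with side $u_j$, and put $X_K=\sum_{Q\subset K}|I_Q|^2$. We claim that
$$\|E_jX_K\|_q\lesssim q\,\vartheta^{-d}\lambda^{d_1}. \tag{15}$$
For $j=J$ this follows from (13), since $h^{2d-k}\lambda^k=\lambda^{d_1}$.

Let $j<J$. As $r_{j+1}\le r_J=h$, we can divide each $Q$ into equal cubes $Q'$ of side $v\in[r_{j+1},2r_{j+1}]$. Expand $|I_Q|^2$ as a double sum over these. Lemma 2 at level $j+1$ bounds the terms from cubes that do not touch. For the others use $2|xy|\le|x|^2+|y|^2$. This gives
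$$E_jX_K\le3^d\sum_{Q'\subset K}E_j|I_{Q'}|^2+O(\lambda^d).$$
There are $(u_j/v)^d$ terms in the sum. By (13), its $L^q$ norm is at most a constant times
$$q\,u_j^d\,v^{d-k}\lambda^k\asymp q\,\vartheta^{-d}\lambda^d\,u_{j+1}^{\,d-(\beta-1)(d-k)} .$$
By (2), the exponent of $u_{j+1}$ is not positive. The expression is therefore largest at $u_{j+1}=h$, where it equals $q\vartheta^{-d}\lambda^{d_1}$. Since $\lambda^d\le\lambda^{d_1}$, (15) follows.

There are at most $\vartheta^{-Jd}$ cubes $K$ of a given side. Using (15) with $q=\max(s,Jd)$, we get
$$\big\|\max_KE_jX_K\big\|_s\lesssim s\,\vartheta^{-d-1}\lambda^{d_1}.$$

*Step 4: removing the levels one at a time.* Given $\zeta$ and the levels below $j$, the variables $E_jX_K$ for cubes $K$ of side $u_j$ and of one colour are independent and non-negative. Apply (iii) conditionally to each colour. For $1\le j\le J$ this gives
$$\|E_jX\|_s\lesssim\|E_{j-1}X\|_s+s^2\vartheta^{-d-1}\lambda^{d_1}.$$
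The number $J$ is fixed, and (15) with $j=0$ bounds $E_0X$. Hence $\|X\|_s\lesssim s^2\vartheta^{-d-1}\lambda^{d_1}$. Inserting this in (14) proves the lemma. □

*The likelihood ratio.* Let $\phi$ be the standard normal density and $p_0$ the error density under $P_0$. For $x\in\mathbb R$ put
$$\ell_x(y)=\frac{\phi(y-\delta\cos x)}{p_0(y)}-1,\qquad\omega(x,x')=\int\ell_x\ell_{x'}\,p_0\,dy .$$
The function $\ell_x$ has mean zero under $p_0$. Its average over $x\in[0,2\pi]$ is also zero.

By Jensen's inequality, $p_0\ge e^{-\delta^2/4}\phi$. The map $z\mapsto\phi(\cdot-z)$ is smooth into $L^2(dy/\phi)$. Hence $\ell_x$ and its first two derivatives in $x$ have $L^2(p_0)$ norm $O(\delta)$. A Fourier expansion in $x$ gives
$$\omega(x,x')=\sum_{a\ne0}\omega_a(x')e^{iax},\qquad\sup_{x'}|\omega_a(x')|\lesssim\delta^2/a^2 .$$
Let $\theta'$ be an independent copy of $\theta$, and let $\Omega=\int\omega(\theta(t),\theta'(t))\,dt$. Condition on $\theta'$ and apply Lemma 3 to each Fourier term. This yields
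$$\|\Omega\|_p\lesssim N^{-\kappa}p^{3/2}\vartheta^{-(d+1)/2}\lambda^{d_1/2}. \tag{16}$$

The likelihood ratio is
$$\frac{dP_1}{dP_0}=\sum_{S\subset\{1,\dots,N\}}\mathcal L_S,\qquad\mathcal L_S=E_\theta\prod_{i\in S}\ell_{\theta(t_i)}(Y_i).$$
Under $P_0$ and given the design, the $\mathcal L_S$ are orthogonal. Those with $|S|>m$ are orthogonal to every statistic of degree at most $m$. Since the design points are independent and uniform, $E_0\mathcal L_S^2=E\,\Omega^{|S|}$.

For $T$ of degree at most $m$, the Cauchy–Schwarz inequality therefore gives
$$|E_1T-E_0T|^2\le\mathrm{Var}_0(T)\sum_{p=1}^m\binom Np E\,\Omega^p. \tag{17}$$
By (16) and $\binom Np\le(eN/p)^p$, the $p$th term of the sum is at most
$$\big(C\,N^{1-\kappa}\sqrt m\ \vartheta^{-(d+1)/2}\lambda^{d_1/2}\big)^p .$$
Let $m\le N^{\rho+\eta}$. As $b\uparrow\kappa/(2\alpha)$, $J\to\infty$ and $\eta\downarrow0$, the resulting exponent of $N$ in the bracket tends to
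$$1+\frac\rho2-\kappa\Big(1+\frac{d_1}{4\alpha}\Big).$$
This is negative, because $\kappa>\kappa(\rho)$. Fix $b$, then $J$, then $\eta$, so that the bracket is at most $N^{-3\eta}$ for large $N$. Summing the geometric series proves (4).

For $m=2$, use the last assertion of Lemma 3 in place of the first. It gives
$$N\|\Omega\|_2\lesssim N^{1-\kappa}\vartheta^{-d(\beta-1)/2}\lambda^{d/2}.$$
If $\kappa>4\alpha/(4\alpha+d)$, the right side is a negative power of $N$ for suitable $b$ and $J$. Again (17) gives (4). □

**Proof of Theorem 4.** Let $P_0$ and $P_1$ be as in Theorem 3, and put $\sigma_0^2=1+N^{-\kappa}$.

(a) The term $N^{-1}$ comes from $\Delta\ge N^{-1/2}$. Let
$$Z_l=(Y'A_lY-\sigma_0^2)/\Delta_l,\qquad p_l=2\lceil\Lambda_l\rceil .$$
By (5), applied given the design, $E_0Z_l^{2p_l}\le C^{2p_l}$. The statistic $Z_l^{p_l}$ has degree at most $2p_l$, which is below $N^{\rho+\eta}$ for large $N$. So (4) gives $E_1Z_l^{p_l}\le2C^{p_l}$. By Markov's inequality,
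$$P_1\big(\max_l|Z_l|>e^2C\big)\le\sum_l2e^{-2p_l}\le2e^{-4}\sum_ll^{-4}<\tfrac12 .$$
Outside this event, $|\hat\sigma^2-\sigma_0^2|\le e^2C\Delta$, whatever the weights are. Consequently
$$N^{-\kappa}\le|\hat\sigma^2-1|+e^2C\Delta$$
with $P_1$-probability at least $1/2$. Under $P_1$ the true variance is one, and the supremum over $\mathcal G$ is at least the average over the prior. This proves (a).

(b) We may assume that the maximal MSE is finite. The last part of Theorem 3 gives
$$N^{-\kappa}\le|E_0T-\sigma_0^2|+(\mathrm{Var}_0\,T)^{1/2}+|E_1T-1|\le3\big\{\sup E(T-\sigma^2)^2\big\}^{1/2}. \qquad\square$$
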